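# Sharp-Order Tail Bounds for the Calibration Error of Case-$K$ Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric IC-Cal assesses a model for interval-censored data by comparing an empirical calibration curve with the diagonal. This paper asks how far the curve of a correct model can stray by chance, and how the answer depends on the number of visits. When each of $N$ i.i.d. subjects has its own $K$ monitoring times, the curve can have up to $2N$ breakpoints. We show that, for the true model under independent monitoring, its maximal deviation nevertheless obeys a union bound over only $K$ points, up to an absolute constant. More precisely, for $z\ge1$, the worst-case probability (over sample sizes and monitoring distributions) of a deviation $z/(2\sqrt N)$ has order $\min\{K,z\}\bar\Phi(z)$, where $\bar\Phi$ is the normal tail. For Case-1 data we obtain an asymptotic simultaneous 95% band of half-width $1.02/\sqrt N$. Kolmogorov's constant is $1.36$, and no constant below $0.98$ is possible. Additionally, under arbitrary interval censoring, we prove that Smirnov's exact one-sided critical values are valid for every interval-censored calibrated model and every $N$.

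## 1. Introduction

Interval-censored data arise whenever subjects are examined at a few visits, so that an event is only known to have happened between two of them. A model for such data is an estimate $\hat F_Y(y|\mathbf x)$ of the conditional cumulative distribution function (CDF) of the event time. Yanagisawa & Akiyama (2026) proposed to assess such a model with IC-Cal. Each observation spreads a unit of mass uniformly between the predicted probabilities of its two endpoints, and the resulting empirical curve is compared with the diagonal.

To interpret a value of IC-Cal, one must know how large it can be for a correct model. Its null distribution depends on the unknown monitoring mechanism. The best distribution-free bound on the maximal deviation that we know is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality for monotone functions of Nguyen et al. (2024). It bounds the probability of a one-sided deviation $z/(2\sqrt N)$ by $e\cdot e^{-z^2/2}$, whatever the number of visits.

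If all subjects are examined at the same $K$ predicted quantiles, the curve has $K$ breakpoints, and a union bound gives about $K\bar\Phi(z)$. With covariates or individual schedules this argument fails, because the breakpoints differ between subjects and can fill the unit interval. Our main result is that its conclusion survives. The proof rests on an exact identity for the squared slope of the curve, in which the total weight of the breakpoints is the expected number of visits per subject.

In summary, this paper contributes the following. (1) For the true model on Case-$K$ data under independent monitoring, we prove a finite-sample tail bound of optimal order in both $K$ and $z$. We also prove a large-sample bound that is within a factor $\sqrt{3/2}$ of optimal as $z\to\infty$, and has the optimal constant in this limit for $K=1$. (2) For calibrated models with no restriction on the visits, we determine the worst-case one-sided tail exactly.

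## 2. Interval-Censored Data

Let $Y>0$ be an event time with continuous conditional CDF $F_Y(y|\mathbf x)$ given covariates $X$. A monitoring schedule $M=(M_1,\dots,M_{|M|})$ divides $(0,\infty]$ into $|M|+1$ intervals. We observe $X$ and the interval $(L,R]$ that contains $Y$. The data are *Case-$K$* if $|M|=K$. *Partly interval-censored* (PIC) data may also contain exact observations $L=R=Y$.

*Independent monitoring* means that $M$ and $Y$ are independent given $X$. For discrete $(L,R)$ with $L<R$, the weaker *constant-sum* assumption (Oller et al., 2004) states that
$$\sum_{(l,r):\,l<y\le r}k(l,r|\mathbf x)=1\quad\text{for $F_Y(\cdot|\mathbf x)$-almost every } y.$$
Here $k(l,r|\mathbf x)=\Pr(L=l,R=r\mid l<Y\le r,X=\mathbf x)$, and $k=0$ if the conditioning event is null.

Throughout, the model $\hat F_Y$ is fixed, satisfies $\hat F_Y(0|\mathbf x)=0$ and $\hat F_Y(\infty|\mathbf x)=1$, and is evaluated on $N$ i.i.d. observations that were not used to fit it. We write $\xi$ for a standard normal variable, $\varphi$ for its density, and $\bar\Phi(z)=\Pr(\xi\ge z)$.

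## 3. Calibration Metric

### 3.1. Background: IC-Cal

Let $\lambda=\hat F_Y(L|X)$ and $\rho=\hat F_Y(R|X)$. For $u\in[0,1]$, define
$$Z(u)=\begin{cases}0&\text{if }u<\lambda,\\ (u-\lambda)/(\rho-\lambda)&\text{if }\lambda\le u<\rho,\\ 1&\text{if }\rho\le u.\end{cases}$$

**Definition 3.1** (Yanagisawa & Akiyama, 2026). The model, or the law of $(\lambda,\rho)$, is *(interval-censored) calibrated* if $\mathbb E[Z(u)]=u$ for all $u\in[0,1]$.

The empirical curve is $G_N=N^{-1}\sum_iZ_i$, and the empirical IC-Cal is $\hat\gamma_p=\int_0^1|G_N(u)-u|^p\,du$. We study
$$T^+=2\sqrt N\sup_u\,(G_N(u)-u),\qquad T^-=2\sqrt N\sup_u\,(u-G_N(u)).$$
The quantity $2\sqrt N\,\hat\gamma_p^{1/p}$ increases to $\max\{T^+,T^-\}$ as $p\to\infty$, so bounds on $T^\pm$ apply to every $p$.

### 3.2. The Effective Number of Visits

**Definition 3.2.** The *effective number of visits* is
$$\kappa=\mathbb E\Big[\frac1{\rho-\lambda}\Big]-1\in[0,\infty].$$

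**Proposition 3.3.** *Suppose that there are no exact observations.*

1. *Under independent monitoring, $F_Y$ is calibrated and $\kappa\le\mathbb E|M|$. In particular, $\kappa\le K$ for Case-$K$ data.*
2. *Under the constant-sum assumption, $F_Y$ is calibrated and $\kappa=\mathbb E\sum_{l,r}k(l,r|X)-1$.*
3. *For Case-1 data, every calibrated model has $\kappa\le1$, whatever the censoring mechanism.*

The proof is a short calculation (Appendix B.1). For data without exact observations, part 2 gives the constant-sum extension that Yanagisawa & Akiyama (2026) proposed as future work.

The reflection $(\lambda,\rho)\mapsto(1-\rho,1-\lambda)$ preserves calibration and $\kappa$, and exchanges $T^+$ and $T^-$. We therefore state all results for $T^+$.

## 4. Tail Bounds

### 4.1. Case-$K$ Interval-Censored Data

For $K\ge1$, let $Q_{N,K}(z)$ be the supremum of $\Pr(T^+\ge z)$ over all calibrated laws with $\kappa\le K$.

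**Theorem 4.1** (Finite samples). *For all $N\ge1$, $K\ge1$ and $z\ge1$,*
$$Q_{N,K}(z)\le\min\{36K,\,6z\}\,\bar\Phi(z).$$

**Theorem 4.2** (Large samples). *For all $K\ge1$ and $z>2$,*
$$\limsup_{N\to\infty}Q_{N,K}(z)\le\sqrt{\frac32}\;\frac{K\varphi(z)}{\sqrt{z^2+1}}\le1.37\,K\bar\Phi(z).$$
*If the supremum is restricted to calibrated models on Case-1 data, then its upper limit is at most $\varphi(z)/z$ for all $z>\sqrt3$.*

**Theorem 4.3** (Sharpness). *For every integer $K\ge1$ and every $z\ge1$, there is a deterministic Case-$K$ schedule under which the true model satisfies*
$$\liminf_{N\to\infty}\Pr(T^+\ge z)\ge\tfrac14\min\{K,\,z/16\}\,\bar\Phi(z).$$
*For fixed $K$ and $z\to\infty$, the schedule can be chosen so that this lower limit is at least $(1-o(1))K\bar\Phi(z)$.*

The proofs are given in Appendices B.2–B.4, using the lemmas of Appendix A.

**Significance of the Results.** Theorems 4.1 and 4.3 show that $\sup_NQ_{N,K}(z)\asymp\min\{K,z\}\bar\Phi(z)$, with absolute constants. A DKW bound has order $z\bar\Phi(z)$, so it overstates the tail by a factor of order $z/K$ when $K<z$. The constant 36 is not optimized. The gains at conventional significance levels come from Theorem 4.2.

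### 4.2. Partly Interval-Censored Data

Exact observations make $\kappa$ infinite. Without a restriction on $\kappa$, the worst case can be found exactly.

**Theorem 4.4.** *Let the model be calibrated, and let $U_1,\dots,U_N$ be i.i.d. uniform on $(0,1)$. If $a\ge0$, $c>0$ and $a+c\ge N$, then*
$$\Pr\Big(\exists u\in(0,1]:\sum_iZ_i(u)\ge a+cu\Big)\le\Pr\Big(\exists u\in(0,1]:\sum_i\mathbb 1\{U_i\le u\}\ge a+cu\Big).$$
*In particular, $T^+/(2\sqrt N)$ is stochastically dominated by Smirnov's one-sided statistic, and $\Pr(T^+\ge z)\le e^{-z^2/2}$ for all $z\ge0$.*

The proof is given in Appendix B.5. Uncensored data attain equality in the displayed inequality.

Note that the theorem is false for general random CDFs with mean $u$. Let $N=1$, and let $Z$ be the CDF of the uniform law on $(0,\frac14]\cup(\frac34,1]$ or on $(\frac14,\frac34]$, with equal probabilities. Then $\sup_u(Z(u)-u)=\frac14$ always, whereas Smirnov's statistic reaches $\frac14$ with probability $\frac34$.

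## 5. Critical Values

Theorem 4.2 and a union bound over the two signs give Table 1. For Case-1 data, the band needs about 44% fewer observations than Kolmogorov's band of the same width. A single visit at the median shows that no constant below $0.98$ (half the normal quantile, to two decimals) is valid.

*Table 1. Constants $d$ for which $\sup_u|G_N(u)-u|<d/\sqrt N$ has asymptotic probability at least 95%, uniformly over calibrated laws of the given type.*

| Case-1 | $\kappa\le2$ | $\kappa\le3$ | $\kappa\le4$ | $\kappa\le5$ | Uncensored |
|---|---|---|---|---|---|
| 1.02 | 1.17 | 1.25 | 1.30 | 1.34 | 1.36 |

The experiments of Yanagisawa & Akiyama (2026) use $p=2$. For this choice, the best large-sample critical value for Case-1 data follows from a known inequality for Gaussian quadratic forms.

**Proposition 5.1.** *For a calibrated model on Case-1 data and $0<\alpha\le0.215$,*
$$\limsup_{N\to\infty}\Pr\big(12N\hat\gamma_2\ge\chi^2_{1,1-\alpha}\big)\le\alpha .$$
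*Equality holds for the true model with one visit at the conditional median.*

A proof is given in Appendix B.6.

## 6. Related Work

The function $Z$ is the nonrandomized probability integral transform used for counts by Czado et al. (2009). Kheifets & Velasco (2017) computed its covariance for discrete responses, observed that it is smaller than in the continuous case, and obtained critical values by a parametric bootstrap. For right-censored data, the same transform underlies D-calibration (Haider et al., 2020) and the Kolmogorov–Smirnov metric of Park et al. (2025). Lawless & Babineau (2006) studied which features of an inspection process can be estimated from interval-censored data.

For uncensored data, the bound $e^{-z^2/2}$ is due to Massart (1990), and Reeve (2024) extended it to all $z\ge0$. The bound of Nguyen et al. (2024) holds for arbitrary i.i.d. monotone functions with values in $[0,1]$, and so also covers uncalibrated models. For calibrated models, Theorem 4.4 removes its factor $e$, and Theorem 4.1 improves its order.

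Our proofs borrow several ideas. Bounding a maximum through total variation is in the tradition of Rice's formula (see Davies, 1987). The replacement of one summand by a uniform variable in Lemma A.2 resembles the zero-bias construction of Goldstein & Reinert (1997). Truncated powers are used to obtain normal tails as in Bentkus (2004) and Pinelis (2006). The leave-one-out step in Theorem 4.4 comes from the analysis of false discovery rates (Benjamini & Yekutieli, 2001).

## 7. Conclusion

We determined, up to absolute constants, how the worst-case null tail of the maximal calibration error depends on the effective number of visits. For the true model under independent monitoring, individual schedules with $K$ visits cost at most a constant factor more than the worst common schedule. For $K\ge2$, the best leading constant in the large-sample tail lies between $1$ and $\sqrt{3/2}$, and we have not determined it. We also do not know whether Theorem 4.4 has an exact two-sided analogue.

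## References

- Benjamini, Y. and Yekutieli, D. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*, 29, 2001.
- Bentkus, V. On Hoeffding's inequalities. *Ann. Probab.*, 32, 2004.
- Czado, C., Gneiting, T., and Held, L. Predictive model assessment for count data. *Biometrics*, 65, 2009.
- Davies, R. B. Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*, 74, 1987.
- Goldstein, L. and Reinert, G. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 7, 1997.
- Haider, H., Hoehn, B., Davis, S., and Greiner, R. Effective ways to build and evaluate individual survival distributions. *JMLR*, 21, 2020.
- Kheifets, I. and Velasco, C. New goodness-of-fit diagnostics for conditional discrete response models. *J. Econometrics*, 200, 2017.
- Lawless, J. F. and Babineau, D. Models for interval censoring and simulation-based inference for lifetime distributions. *Biometrika*, 93, 2006.
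- Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1990.
- Nguyen, D. T., Pathak, R., Angelopoulos, A. N., Bates, S., and Jordan, M. I. Data-adaptive tradeoffs among multiple risks in distribution-free prediction. arXiv:2403.19605, 2024.
- Oller, R., Gómez, G., and Calle, M. L. Interval censoring: model characterizations for the validity of the simplified likelihood. *Canad. J. Statist.*, 32, 2004.
- Park, J., Kim, D., Kim, C., Park, H., Kang, S., and Kim, G. KSP: Kolmogorov–Smirnov metric-based post-hoc calibration for survival analysis. *NeurIPS*, 2025.
- Pinelis, I. On normal domination of (super)martingales. *Electron. J. Probab.*, 11, 2006.
- Reeve, H. W. J. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651, 2024.
- Székely, G. J. and Bakirov, N. K. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 126, 2003.
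- Yanagisawa, H. and Akiyama, S. A strictly proper scoring rule and a calibration metric for interval-censored data analysis. 2026.

## A. The Slope and Variance of the Calibration Curve

In this section, the law of $(\lambda,\rho)$ is calibrated and $\kappa<\infty$. Define
$$\mu(dl,dr)=\frac{\Pr(\lambda\in dl,\ \rho\in dr)}{r-l}.$$
This measure has mass $\kappa+1$. Let $\mu_L$ and $\mu_R$ be its marginals.

**Lemma A.1.** *We have $\mu\{l\le u<r\}=1$ for every $u\in[0,1)$, and $\mu_L\{0\}=\mu_R\{1\}=1$. On $(0,1)$, the two marginals coincide with a measure $\nu$ of mass $\kappa$. Moreover, $\operatorname{Var}Z(u)=u(1-u)-d(u)$, where*
$$d(u)=\int_{\{l\le u<r\}}\frac{(u-l)(r-u)}{r-l}\,d\mu.\tag{1}$$

*Proof.* By Fubini's theorem,
$$u=\mathbb E[Z(u)]=\int_0^u\mu\{l\le v<r\}\,dv.\tag{2}$$
The integrand equals $\mu_L[0,v]-\mu_R[0,v]$, which is right-continuous. Hence it equals 1 on all of $[0,1)$. Since $\mu_R\{0\}=\mu_L\{1\}=0$ and both marginals have mass $\kappa+1$, the claims about the marginals follow. Finally, $\operatorname{Var}Z(u)=u(1-u)-\mathbb E[Z(u)(1-Z(u))]$, and the last expectation is (1). ∎

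Let $V$ be uniform on $(0,1)$ and independent of the data. Define
$$w(u)=\frac2{\sqrt N}\sum_{i=1}^N(Z_i(u)-u),\qquad\tilde w(u)=\frac2{\sqrt N}\Big(V-u+\sum_{i=2}^N(Z_i(u)-u)\Big).$$
Then $w$ is continuous and piecewise linear, $w(0)=w(1)=0$, and $T^+=\max w$.

**Lemma A.2.** *Let $h\ge0$ be continuous, and let $H(x)=\int_0^xh$. Then*
$$\mathbb E\int_0^1h(w)\,(w')^2\,du=4\int\mathbb E[h(\tilde w(u))]\,\nu(du),\tag{3}$$
*and*
$$\mathbb E[H(T^+)]\le\Big(\int\mathbb E[h(\tilde w(u))]\,\nu(du)\Big)^{1/2}\Big(\int_0^1\mathbb E[h(w(u))]\,du\Big)^{1/2}.\tag{4}$$

*Proof.* Put $s=2/\sqrt N$. Almost everywhere,
$$w'(u)=s\sum_i\Big(\frac{\mathbb 1\{\lambda_i<u<\rho_i\}}{\rho_i-\lambda_i}-1\Big).$$
Since $h(w)w'=(H(w))'$ has integral zero,
$$\int_0^1h(w)(w')^2\,du=s\sum_i\frac{H(w(\rho_i))-H(w(\lambda_i))}{\rho_i-\lambda_i}.$$
Let $w_-(u)=s\sum_{i\ge2}(Z_i(u)-u)$, which is independent of $(\lambda_1,\rho_1)$. We have $Z_1(\rho_1)=1$ and $Z_1(\lambda_1)=0$. As $w$ is bounded and $\mu$ is finite, the expectation of the last display is
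$$sN\Big(\int\mathbb E\,H\big(w_-(r)+s(1-r)\big)\,\mu_R(dr)-\int\mathbb E\,H\big(w_-(l)-sl\big)\,\mu_L(dl)\Big).$$
The atoms at $r=1$ and $l=0$ contribute $H(0)=0$. By Lemma A.1, both remaining integrals are with respect to $\nu$. The difference of their integrands at $u$ is $s\,\mathbb E[h(\tilde w(u))]$. Since $s^2N=4$, this proves (3).

The function $H(w(u))$ starts and ends at 0 and reaches $H(T^+)$. Therefore $2H(T^+)\le\int_0^1h(w)|w'|\,du$. Taking expectations and applying the Cauchy–Schwarz inequality and (3) gives (4). ∎

The next lemma shows that the variance cannot be near its maximum on a large set. Let $b(u)=\operatorname{Var}w(u)=4\operatorname{Var}Z(u)\in[0,1]$.

**Lemma A.3.** *For $m\ge3/2$,*
$$\int_0^1b(u)^m\,du\le\frac{3\kappa}{4(m+1)}.$$
*If almost surely $\lambda=0$ or $\rho=1$, then $\int_0^1b^m\le\kappa/(2m+1)$ for $m\ge1$.*

*Proof.* We first show that, for all $\Delta>0$ and $c\ge0$,
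$$\Delta\int_0^1\big(c-4\Delta\theta(1-\theta)\big)_+\,d\theta\le\tfrac38c^2.\tag{5}$$
If $\Delta\le c$, the left side is $\Delta(c-2\Delta/3)\le3c^2/8$. If $\Delta>c>0$, the substitution $y=4\Delta\theta(1-\theta)$ turns it into
$$\frac12\int_0^c\frac{c-y}{\sqrt{1-y/\Delta}}\,dy\le\frac12\int_0^c\frac{c-y}{\sqrt{1-y/c}}\,dy=\frac{c^2}3.$$

For $l\le u<r$, let
$$b_{l,r}(u)=4u(1-u)-\frac{4(u-l)(r-u)}{r-l}\ge0.$$
By Lemma A.1, $b(u)$ is the average of $b_{l,r}(u)$ under the probability measure $\mathbb 1\{l\le u<r\}\,\mu$. Jensen's inequality gives
$$\int_0^1b^m\le\int I(l,r)\,d\mu,\qquad\text{where }I(l,r)=\int_l^rb_{l,r}^m.$$
Write $\Delta=r-l$ and $u=l+\theta\Delta$. We consider three cases.

*Case (i): $0<l<r<1$.* We have $b_{l,r}\le1-4\Delta\theta(1-\theta)$. For $x\in[0,1]$, we also have $x^m=m(m-1)\int_0^1(x-t)_+t^{m-2}\,dt$. By (5) with $c=1-t$,
$$I(l,r)\le\frac38m(m-1)\int_0^1(1-t)^2t^{m-2}\,dt=\frac3{4(m+1)}.$$

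*Case (ii): $l=0$ and $r<1$, or symmetrically $l>0$ and $r=1$.* We have $b_{0,r}=4r(1-r)\theta^2$, so
$$I(0,r)=\frac{r\,(4r(1-r))^m}{2m+1}.$$
The function $r(4r(1-r))^{3/2}$ is maximal at $r=5/8$, where it is less than $3/5$. Also $(m+1)/(2m+1)\le5/8$. Hence $I(0,r)\le3/(8(m+1))$.

*Case (iii): $(l,r)=(0,1)$.* Here $I=0$.

In every case, $I(l,r)\le\frac3{8(m+1)}(\mathbb 1\{l>0\}+\mathbb 1\{r<1\})$. Each indicator has $\mu$-integral $\kappa$, which proves the first claim.

For the second claim, Case (i) does not occur, and
$$\int I\,d\mu=\int\big(I(0,t)+I(t,1)\big)\,\nu(dt)=\int\frac{(4t(1-t))^m}{2m+1}\,\nu(dt)\le\frac\kappa{2m+1}.\qquad∎$$

## B. Proofs

We use the standard inequality $\varphi(z)\le(z+1/z)\bar\Phi(z)$ for $z>0$.

### B.1. Proof of Proposition 3.3

*Part 1.* Condition on $X$ and $M$. The points $F_Y(M_j|X)$ divide $(0,1]$ into at most $|M|+1$ nonempty intervals, and $(\lambda,\rho]$ equals each of them with probability equal to its length. Thus the conditional mean of $Z(u)$ is $u$, and that of $1/(\rho-\lambda)$ is the number of nonempty intervals.

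*Part 2.* Condition on $X$, and write $F$ for the conditional CDF. The pair $(l,r)$ has probability $k(l,r)(F(r)-F(l))$, which gives the formula for $\kappa$. It also gives
$$\mathbb E[Z(u)\mid X]=\int_0^u\sum_{l,r}k(l,r)\,\mathbb 1\{F(l)<v\le F(r)\}\,dv=u,$$
because $F(l)<v\le F(r)$ is equivalent to $l<F^{-1}(v)\le r$.

*Part 3.* Every observation has $\lambda=0$ or $\rho=1$. Calibration excludes atoms at $\lambda=\rho=0$ and at $\lambda=\rho=1$. So $\mu$ is well defined, and (2) holds by Tonelli's theorem. It follows that $\mu\{l=0,\ r>v\}\le1$ for almost every $v$, and hence $\mu\{l=0\}\le1$. Likewise $\mu\{r=1\}\le1$. Thus $\kappa+1\le2$. ∎

### B.2. Proof of Theorem 4.1

By Theorem 4.4, whose proof does not use this theorem,
$$\Pr(T^+\ge z)\le e^{-z^2/2}\le\sqrt{2\pi}\,(z+1/z)\bar\Phi(z)\le6z\bar\Phi(z).$$
This proves the claim for $z\le6$. Since $T^+\le2\sqrt N$, it remains to prove the bound $36K\bar\Phi(z)$ for $6\le z\le2\sqrt N$.

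We use the following result of Pinelis (2006). If $\eta_i$ are independent and centered, and $\eta_i$ lies in an interval of length $2\sigma_i$, then for all real $t$,
$$\mathbb E\Big(\sum_i\eta_i-t\Big)_+^5\le\mathbb E(\sigma\xi-t)_+^5,\qquad\sigma^2=\sum_i\sigma_i^2.\tag{6}$$

Set $t=z-6/z>0$ and $h(x)=(x-t)_+^5$. From $\varphi(x)\le\varphi(z)e^{-z(x-z)}$, we obtain for $\beta>0$ and real $t'$ that
$$\mathbb E(\beta\xi-t')_+^5\le5!\,\beta^5z^{-6}\varphi(z)\,e^{z^2-zt'/\beta}.\tag{7}$$
Put $A=5!\,e^6z^{-6}\varphi(z)$. We now bound the two factors in (4).

*The first factor.* The variable $\tilde w(u)-(1-2u)/\sqrt N$ is a sum of $N$ independent centered terms, each lying in an interval of length $2/\sqrt N$. By (6) and (7),
$$\mathbb E[h(\tilde w(u))]\le\mathbb E\big(\xi-t+N^{-1/2}\big)_+^5\le Ae^{z/\sqrt N}\le e^2A.\tag{8}$$

*The second factor.* Fix $u\in(0,1)$. Let $B=1-u$ and $v=\operatorname{Var}Z(u)$. Let $\eta$ be the centered variable with values in $\{-v/B,\,B\}$, which has variance $v$.

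Suppose that $f\in C^3$ and $f'''\ge0$. The quadratic that is tangent to $f$ at $-v/B$ and agrees with $f$ at $B$ dominates $f$ on $(-\infty,B]$. Since $Z(u)-u\le B$, and its first two moments are those of $\eta$, we get $\mathbb Ef(Z(u)-u)\le\mathbb Ef(\eta)$.

We apply this to the summands of $w(u)$ one at a time. The interval $[-v/B,B]$ has length
$$\beta=B+v/B=1-\frac{d(u)}{1-u}\in(0,1].$$
By (6) and (7), together with $\beta^5\le e^{-5(1-\beta)}$ and $1/\beta\ge2-\beta$,
$$\mathbb E[h(w(u))]\le A\exp\Big(-\frac{q\,d(u)}{1-u}\Big),\qquad q=z^2-1.$$
By (1) and Jensen's inequality, the integral of the exponential over $u$ is at most
$$\int\!\!\int_l^r\exp\Big(-\frac{q(u-l)(r-u)}{(r-l)(1-u)}\Big)\,du\;d\mu.$$
For $r=1$, the inner integral is at most $1/q$. For $r<1$, we drop the factor $1-u$. We then use $e^{-gy}=g^2\int_0^\infty(c-y)_+e^{-gc}\,dc$ with $g=q/4$, and (5), to obtain the bound
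$$\Delta\int_0^1e^{-q\Delta\theta(1-\theta)}\,d\theta\le\frac38g^2\int_0^\infty c^2e^{-gc}\,dc=\frac3q.$$
By Lemma A.1,
$$\int_0^1\mathbb E[h(w(u))]\,du\le\frac{A(3\kappa+1)}{z^2-1}.\tag{9}$$

*Combining the bounds.* We have $H(z)=(6/z)^6/6$ and $\kappa(3\kappa+1)\le4K^2$. Markov's inequality, (4), (8) and (9) give
$$\Pr(T^+\ge z)\le2e\cdot6!\Big(\frac e6\Big)^6\frac{K\varphi(z)}{\sqrt{z^2-1}}\le33.9\,\frac{1+z^{-2}}{\sqrt{1-z^{-2}}}\,K\bar\Phi(z)\le36K\bar\Phi(z),$$
where the last step uses $z\ge6$. ∎

### B.3. Proof of Theorem 4.2

Fix $y\in(2,z)$ and put $m=(y^2-1)/2$. Let $h$ be a smooth probability density supported in $[y,z]$, so that $\Pr(T^+\ge z)\le\mathbb E[H(T^+)]$.

For $0<b\le1$ and $x\ge y$, the inequality $1/b-1\ge-\log b$ gives
$$b^{-1/2}\varphi(x/\sqrt b)\le\varphi(x)\,b^{(x^2-1)/2}\le\varphi(y)\,b^m.$$
Hence $\mathbb E[h(\sqrt b\,\xi)]\le\varphi(y)b^m$, and this also holds for $b=0$.

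The summands of $w(u)$ are independent, centered and bounded by $2/\sqrt N$. Lindeberg's replacement argument therefore gives
$$\big|\mathbb E[h(w(u))]-\mathbb E[h(\sqrt{b(u)}\,\xi)]\big|\le C\|h'''\|_\infty/\sqrt N$$
with an absolute constant $C$. Moreover, $|\tilde w(u)-w(u)|\le2/\sqrt N$. Thus both $\mathbb E[h(w(u))]$ and $\mathbb E[h(\tilde w(u))]$ are at most $\varphi(y)b(u)^m+\varepsilon_N$, where $\varepsilon_N\to0$ depends only on $h$ and $N$.

By (4) and Lemma A.3,
$$Q_{N,K}(z)^2\le K\big(\varphi(y)+\varepsilon_N\big)\Big(\frac{3K\varphi(y)}{2(y^2+1)}+\varepsilon_N\Big).$$
Letting $N\to\infty$ and then $y\uparrow z$ proves the first inequality. The second follows from $\sqrt{3/2}\,\sqrt{1+z^{-2}}\le\sqrt{15/8}<1.37$.

For Case-1 data, we take $y\in(\sqrt3,z)$ instead. Proposition 3.3 gives $\kappa\le1$, and the second part of Lemma A.3 gives $\int b^m\le1/y^2$. The same argument then yields $\varphi(z)/z$. ∎

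### B.4. Proof of Theorem 4.3

Take no covariates. Choose an integer $n\le K$ and $\delta>0$ with $(n-1)\delta\le1$. Place visits at the quantiles
$$u_j=\big(1+e^{-2(j-1)\delta}\big)^{-1},\qquad j=1,\dots,n,$$
and place any remaining visits arbitrarily.

At these points, $G_N$ equals the empirical CDF of the uniform variables $F_Y(Y_i)$. Hence $(w(u_j))_j$ converges in law to $(\xi_j/\cosh((j-1)\delta))_j$, where the $\xi_j$ are jointly normal and standard, with correlations $e^{-|i-j|\delta}$. With $z_*=z\cosh((n-1)\delta)$, we have
$$\liminf_{N\to\infty}\Pr(T^+\ge z)\ge\Pr\big(\max_j\xi_j>z_*\big).$$

On $(0,\infty)$, the function $\bar\Phi(x)e^{x^2/2}$ decreases and $x\bar\Phi(x)e^{x^2/2}$ increases. The first fact gives
$$\Pr(\xi_i+\xi_j>2z_*)\le\bar\Phi(z_*)\exp\Big(-\frac{z_*^2}2\tanh\frac{|i-j|\delta}2\Big)\le\bar\Phi(z_*)\,e^{-z^2\delta|i-j|/8}.$$
Bonferroni's inequality and the second fact then give
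$$\Pr\big(\max_j\xi_j>z_*\big)\ge n\bar\Phi(z)\,\frac{\exp\big(-\frac12z^2\sinh^2((n-1)\delta)\big)}{\cosh((n-1)\delta)}\Big(1-\frac1{e^{z^2\delta/8}-1}\Big).$$

For the first claim, take $\delta=16/z^2$ and $n=\min\{K,\lceil z/16\rceil\}$. Then $(n-1)\delta\le1/z$ and $z\sinh(1/z)\le\sinh1$. The factor multiplying $n\bar\Phi(z)$ is therefore at least $0.32\times0.84>1/4$.

For the second claim, take $n=K$ and $\delta=z^{-3/2}$. The same factor then tends to 1 as $z\to\infty$. ∎

### B.5. Proof of Theorem 4.4

Fix $c>0$. For $n\ge0$ and any real $a$ with $a+c\ge n$, let $S=\sum_{i\le n}Z_i$ and
$$\tau_{n,a}=\max\{u\in[0,1]:S(u)\ge a+cu\},$$
with $\tau_{n,a}=0$ if this set is empty. The maximum exists because $S$ is nondecreasing and right-continuous. These properties and $S(1)=n\le a+c$ also imply
$$S(\tau_{n,a})=a+c\,\tau_{n,a}\quad\text{whenever }\tau_{n,a}>0.\tag{10}$$
Define $\tau^*_{n,a}$ in the same way from the functions $\mathbb 1\{U_i\le u\}$.

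Let $\mathcal C$ be the class of functions $f(u)=\int e^{-s/u}\,\omega(ds)$ on $(0,1]$, where $\omega$ is a finite positive measure on $[0,\infty)$. These functions are bounded, nonnegative and nondecreasing. We set $f(0)=0$, and every quotient by $u$ below is read as 0 at $u=0$. We prove by induction on $n$ that
$$\mathbb E[f(\tau_{n,a})]\le\mathbb E[f(\tau^*_{n,a})]\quad\text{for all }f\in\mathcal C\text{ and }a\ge n-c.\tag{11}$$
For $n=0$, the two sides coincide.

*Step 1.* For each $f\in\mathcal C$, there are a constant $f_0$ and a function $g\in\mathcal C$ such that
$$f(u)=f_0+\frac{a+cu}u\,g(u)\quad\text{on }(0,1].\tag{12}$$
By integration over $s$, it suffices to treat $f(u)=e^{-s/u}$. If $a\ge0$, take $f_0=0$ and
$$g(u)=\int_0^\infty e^{-ct}e^{-(s+at)/u}\,dt.$$
If $a<0$, put $v=-a/c\in(0,1]$, and take $f_0=f(v)$ and
$$g(u)=\frac1{|a|}\int_0^se^{-(s-t)/v}e^{-t/u}\,dt.$$
In both cases, the measure representing $g$ has mass at most $1/c$.

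Write $\tau=\tau_{n,a}$. If $a<0$, then $\tau\ge v>0$. Hence, in both cases, (10) and (12) give
$$\mathbb E[f(\tau)]=f_0+\sum_{i=1}^n\mathbb E\Big[\frac{Z_i(\tau)}\tau\,g(\tau)\Big].\tag{13}$$

*Step 2.* Let $\tau_i$ be defined like $\tau$, with $S-Z_i$ in place of $S$ and $a-1$ in place of $a$. Then $\tau\le\tau_i$, and $\tau_i$ is independent of $Z_i$. We claim that
$$\frac{Z_i(\tau)}\tau\,g(\tau)\le\frac{Z_i(\tau_i)}{\tau_i}\,g(\tau_i).\tag{14}$$
If $\tau_i=0$ or $\tau_i\ge\rho_i$, then $\tau=\tau_i$. Otherwise $\tau\le\tau_i<\rho_i$, and (14) holds because $Z_i(u)/u$ and $g(u)$ are nonnegative and nondecreasing on $(0,\rho_i)$. For uncensored data, both sides vanish in this last case, so (14) is always an equality.

By independence and calibration, the right side of (14) has mean $\mathbb E[g(\tau_i)]$. Equation (13) and the induction hypothesis now yield
$$\mathbb E[f(\tau_{n,a})]\le f_0+n\,\mathbb E[g(\tau^*_{n-1,a-1})]=\mathbb E[f(\tau^*_{n,a})].$$
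This proves (11).

Taking $\omega=\delta_0$, so that $f(u)=\mathbb 1\{u>0\}$, proves the displayed inequality of the theorem. The choice $c=N$ and $a=z\sqrt N/2$ gives the stochastic domination. The exponential bound then follows from $\Pr(\sqrt N D_N^+>x)\le e^{-2x^2}$, which holds for Smirnov's statistic $D_N^+$ and all $x\ge0$ (Massart, 1990; Reeve, 2024, Corollary 2). ∎

### B.6. Proof of Proposition 5.1

By the central limit theorem in $L^2[0,1]$, $N\hat\gamma_2$ converges in law to a nonnegative quadratic form $\Gamma$ of centered Gaussian variables. Since $\int_0^1Z(1-Z)\,du=(\rho-\lambda)/6$, Jensen's inequality and Proposition 3.3 give
$$\mathbb E\,\Gamma=\int_0^1\operatorname{Var}Z(u)\,du=\frac{1-\mathbb E[\rho-\lambda]}6\le\frac\kappa{6(\kappa+1)}\le\frac1{12}.$$
Székely & Bakirov (2003) proved that every such form with positive mean satisfies $\Pr(\Gamma\ge\chi^2_{1,1-\alpha}\,\mathbb E\,\Gamma)\le\alpha$ for $0<\alpha\le0.215$. The bound follows, the case $\mathbb E\,\Gamma=0$ being trivial.

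With one visit at the conditional median, $12N\hat\gamma_2=w(1/2)^2$, which converges in law to $\xi^2$. ∎
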